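\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark(s)}
\newcommand{\TT}{\mathbb{T}^2}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\FF}{\mathcal{F}}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Imm}{Im}

\title{Strictly Positive Periodic Models with a Real Wick Gauge\\
Have at Most One Massless Fermion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chernyak and Chertkov obtained easy planar graphical models as gauge
transforms of Wick models (free fermions), and proposed extending the
construction to larger alphabets. We bound the critical behavior it can
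produce. If a real periodic gauge carries a doubly periodic model with
strictly positive weights to a Wick model, then at most one Majorana fermion
is massless, and its dispersion is conical. This holds for every alphabet,
every number of fermions per edge and all signs of the Wick weights. At a
critical point of such a model the torus partition function has the Ising
limit, with central charge $1/2$. Strict positivity is needed: we construct a
nonnegative binary model in the original class with four massless fermions
and central charge $2$.
\end{abstract}

\section{Introduction}

Free fermions are the oldest source of exactly solvable critical points in two
dimensions. They underlie Onsager's solution of the Ising model \cite{Ons},
the Pfaffian method of Kasteleyn and Fisher \cite{Kas,Fis}, and the
free-fermion vertex models of Fan and Wu \cite{FW}. For a doubly periodic
model the Pfaffian factorizes in Fourier space, and criticality is read off
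from the zeros of one Laurent polynomial $P(z,w)$ on the unit torus. The
critical Ising model has a single conical zero. It describes one massless
Majorana fermion, of central charge $c=1/2$. Bipartite dimers in the liquid
phase have two massless fermions, and $c=1$.

Chernyak and Chertkov \cite{CC}, following Valiant's holographic algorithms
\cite{Val}, described a broad class of binary models whose partition function
is a Pfaffian. One starts from a Wick model, in which each vertex weight is a
Pfaffian of pair weights, and then changes the basis independently on every
edge. They called this second step a gauge transformation, and the first
direction they proposed for further work was to allow larger alphabets. The
gauge separates the Boltzmann weights, which must be nonnegative, from the
fermionic weights, which need not be. With several fermions per edge and
arbitrary signs, a Wick model can have many cones, degenerate zeros, or whole
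curves of zeros (Fermi curves). Can a well-chosen gauge turn such a model into
a probability distribution, and so produce new solvable critical points?

Call a model \emph{soft} if all its weights are strictly positive, as for any
system with finite energies at positive temperature. For soft models and real
gauges the answer is no, and the reason can be stated informally. A Fermi
curve makes the leading eigenvalue of the transfer matrix degenerate in
modulus, which the Perron--Frobenius theorem forbids. Softness is an open
condition, so Fermi curves are also forbidden for all nearby Wick weights, and
for all nearby weights of twice the period. A single cone is the only
arrangement of zeros that survives this test.

More precisely, we prove the following.
\begin{itemize}
\item If a real periodic gauge carries a soft periodic model to a Wick model,
over any alphabet, then $P$ has at most one zero on the unit torus. Such a zero
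is one of the points $(\pm1,\pm1)$ and is nondegenerate
(Theorem~\ref{thm:main}). The finite-size corrections and the singularities
of the free energy then have the Ising form (Corollary~\ref{cor:main}).
\item Some nonnegative binary model on the square lattice is a real gauge
transform of a Wick model and has four massless fermions
(Theorem~\ref{thm:example}). Thus, once zero weights are allowed, the class of
\cite{CC} reaches twice the central charge of bipartite dimers.
\item Two independent critical Ising layers form a soft model that is solvable
by a determinant, but has no real periodic Wick gauge, even after blocking
(Corollary~\ref{cor:layers}).
\end{itemize}

The closest earlier results locate the zeros of $P$ when the dimer or Ising
weights are themselves positive. This was done for bipartite dimers by Kenyon,
Okounkov and Sheffield \cite{KOS}, and for periodic ferromagnets by Li
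\cite{LiF} and by Cimasoni and Duminil-Copin \cite{CDC}. Kenyon, Sun and Wilson
\cite{KSW} stated the single-zero picture as a conjecture for non-bipartite
dimers and derived its finite-size consequences. We use their asymptotic
formula. Li \cite{LiV} studied positive honeycomb models that become dimer
models under an edge-dependent gauge. Her thermodynamic results assume that the
resulting dimer weights are positive, which she establishes for orthogonal
gauges. Here nothing is assumed about signs after the transformation.
Collapse theorems for holographic algorithms \cite{Chen}, and their
limitations \cite{LM}, concern a different question, namely the number of
fermions per edge needed for a given alphabet.

Two ideas come from band theory. One is to read the Pfaffian matrix as a
superconducting Hamiltonian, as in \cite{WEA}. The other is that a
perturbation can inflate a node into a Fermi surface \cite{ABT}. Our conclusion
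is in the spirit of the intrinsic sign problems known for gapped quantum phases
\cite{GSR}.

We do not treat every complex gauge. For binary models we cover those whose
pair of basis directions on each edge is invariant under conjugation. This
holds automatically when the Wick basis is unique
(Proposition~\ref{prop:binary}). We also prove no upper bound for models with
zero weights.

Section~\ref{sec:def} introduces the models and states the results.
Section~\ref{sec:PF} shows that positivity excludes Fermi curves.
Section~\ref{sec:deform} constructs, in two steps, the deformations that
complete the proof of the main theorem. Section~\ref{sec:gauge} treats binary
models on arbitrary periodic planar graphs and gives the examples.
Section~\ref{sec:disc} lists open problems, and Appendix~\ref{sec:app} derives
the thermodynamic consequences.

\section{Main Objects, Models and Statements}
\label{sec:def}

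A doubly periodic planar model can be cut into rectangular cells, each of which
is then treated as one vertex (see Section~\ref{sec:binary}). We therefore work
on the square lattice, with one finite alphabet for horizontal edges and
another for vertical edges. A \emph{model} is a real factor function
$f(\pi_u,\pi_r,\pi_d,\pi_l)$ of the letters on the upper, right, lower and left
edges of a vertex. Its partition function $Z_{LM}(f)$ on the torus with $L$
columns and $M$ rows is the sum, over all assignments of letters to edges, of
the product of the factors.

A model is \emph{soft} if all values of $f$ are strictly positive. The
$a\times b$ \emph{block} of $f$ is obtained by summing over the inner edges of
an $a\times b$ rectangle and merging the letters along each side. Blocks of a
soft model are soft.

\subsection{Wick Models over Large Alphabets}

Fix $m_1,m_2\ge0$. Give a vertex the Grassmann variables $r_j,l_j$
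($1\le j\le m_1$) and $u_j,d_j$ ($1\le j\le m_2$), together with an even number
of internal variables $\psi_j$. Let $\varphi$ be the vector of all $n$
variables; $n$ is even. The internal variables are integrated in pairs, with
$\int\psi_{2j-1}\psi_{2j}=1$. For a set $S$ of indices, $u^S$ is the product of
the $u_j$, $j\in S$, in increasing order, and a tilde denotes decreasing order.

\begin{definition}[Wick model]
For a real skew-symmetric $n\times n$ matrix $W$, the Wick model $T_W$ is
defined by
\begin{equation}\label{eq:wick}
\int d\psi\,\exp\bigl(\tfrac12\varphi^TW\varphi\bigr)
=\sum_{\pi}T_W(\pi_u,\pi_r,\pi_d,\pi_l)\,
u^{\pi_u}\,r^{\pi_r}\,\tilde d^{\,\pi_d}\,\tilde l^{\,\pi_l}.
\end{equation}
Horizontal letters are subsets of $\{1,\dots,m_1\}$, and vertical letters are
subsets of $\{1,\dots,m_2\}$.
\end{definition}

\begin{remark}
(a) The variables in each monomial are listed clockwise. Without internal
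variables the values of $T_W$ are the principal Pfaffians of $W$, which is the
Wick rule of \cite{CC}. With internal variables, Eq.~(\ref{eq:wick}) is the
Grassmann form of a general real even matchgate \cite{Bra}.

(b) Only monomials of even degree occur. Their coefficients can have either
sign.
\end{remark}

Let $E_1$ have entries $1$ in the positions $(l_j,r_j)$, and let $E_2$ have
entries $1$ in the positions $(d_j,u_j)$, all other entries being zero. On the
unit torus $\TT=\{|z|=|w|=1\}$ put
\begin{equation}\label{eq:K}
K(z,w)=W+zE_1-z^{-1}E_1^T+wE_2-w^{-1}E_2^T,\qquad P(z,w)=\det K(z,w).
\end{equation}
This is the Fourier transform of the Pfaffian matrix of the model
(Lemma~\ref{lem:glue}). The matrix $K$ is anti-Hermitian, and
$K(\bar z,\bar w)=\overline{K(z,w)}$. Hence $P$ is real and
$P(\bar z,\bar w)=P(z,w)$.

We call the four points $(\pm1,\pm1)$ \emph{real}. A \emph{node} is a zero of
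$P$ at which the gradient vanishes and the Hessian is positive definite. The
\emph{number of massless fermions} is
\[
\NN(W)=\frac12\sum_{(z,w)\in\TT}\dim\ker K(z,w),
\]
which may be infinite.

\subsection{Gauge Transformations and Partial Summation}

For fixed $\pi_u,\pi_d$, regard $f$ as a $q\times q$ matrix $f_{\pi_u\pi_d}$
with row index $\pi_r$ and column index $\pi_l$.

\begin{definition}[Reduction. Admissible matrix]\label{def:red}
Let $X$ and $Y$ be real matrices of sizes $q\times q'$ and $q'\times q$, with
$YX=1$. Suppose that $XYf_{\pi_u\pi_d}=f_{\pi_u\pi_d}$ for all $\pi_u,\pi_d$,
or that $f_{\pi_u\pi_d}XY=f_{\pi_u\pi_d}$ for all $\pi_u,\pi_d$. A
\emph{horizontal step} replaces each $f_{\pi_u\pi_d}$ by $Yf_{\pi_u\pi_d}X$.
Vertical steps are defined in the same way. A model \emph{reduces} to any model
obtained from it by finitely many steps. A real skew-symmetric matrix $W$ is
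\emph{admissible} if some soft model reduces to $T_W$.
\end{definition}

\begin{remark}
(a) For $q'=q$ the hypothesis on $f$ is empty, and a step is an arbitrary real
gauge transformation. The case $q'<q$ includes the partial summation used for
the $\#X$-matching model in \cite{CC}. There $f$ depends on one of its letters
only through a partition of the alphabet, and $X$ is the incidence matrix of
the partition, or $Y$ is its transpose.

(b) A step preserves every $Z_{LM}$, because $XY$ can be inserted on all edges
of the given direction without changing the sum.

(c) A gauge with a longer period is covered by first passing to a block.
\end{remark}

\subsection{The Bound and the Example}

\begin{theorem}\label{thm:main}
Let $W$ be admissible. Then $P\ge0$ on $\TT$, and $P$ has at most one zero
there. If there is a zero, it is a real node, at which $K$ has a
two-dimensional kernel. In particular $\NN(W)\le1$.
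\end{theorem}

The consequences can be stated without reference to a gauge. Put
\[
\FF=\frac1{8\pi^2}\int_0^{2\pi}\!\!\int_0^{2\pi}
\log P(e^{i\alpha},e^{i\beta})\,d\alpha\,d\beta,
\qquad
\Phi_N(\tau)=\frac12\sum_{j=2}^4
\left|\frac{\vartheta_j(\tau)}{\eta(\tau)}\right|^N,
\]
where $\vartheta_j$ are the Jacobi theta constants and $\eta$ is the Dedekind
function. The function $\Phi_N$ is the torus partition function of $N$ Majorana
fermions with a common spin structure, a theory of central charge $N/2$. In
particular, $\Phi_1$ is that of the critical Ising model \cite{FF}.

\begin{corollary}\label{cor:main}
Let a soft model $f$ reduce to $T_W$.
\begin{enumerate}
\item[(i)] Let $L,M\to\infty$ through even integers, with
$M/L\to\rho\in(0,\infty)$. If $\NN(W)=0$, then $e^{-LM\FF}Z_{LM}(f)$ tends to
$1$ or to $2$. Otherwise it tends to $\Phi_1(\rho\tau_0)$, where $\tau_0$ is a
point of the upper half-plane that does not depend on $\rho$.
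\item[(ii)] Let $W(t)$ be a real-analytic family of real skew-symmetric
matrices with $W(0)=W$. If $\NN(W)=0$, then $\FF(t)$ is analytic at $0$.
Otherwise, near $0$,
\[
\FF(t)=a(t)-b(t)\,p(t)^2\log p(t)^2 .
\]
Here $a$ and $b>0$ are analytic, and $p(t)$ is the Pfaffian of $K$ at the real
point where $P$ vanishes for $t=0$.
\end{enumerate}
\end{corollary}

When $p'(0)\ne0$, part (ii) is Onsager's logarithmic singularity. The next
statement shows that softness cannot be weakened to nonnegativity.

\begin{theorem}\label{thm:example}
There is a binary model on the square lattice, with nonnegative weights of
period three in both directions, which a real periodic gauge carries to a
binary Wick model. Its $3\times3$ cell $f$ reduces to a model $T_W$ with
$\NN(W)=4$. Moreover,
\[
e^{-LM\FF}Z_{LM}(f)\longrightarrow\Phi_4(i\rho)
\]
as $L,M\to\infty$ through multiples of four with $M/L\to\rho\in(0,\infty)$.
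\end{theorem}

\section{Proof that Soft Models Have No Fermi Curves}
\label{sec:PF}

We first recall the formula with four Pfaffians \cite{Kas,Bra}, deriving it in
our conventions. Each horizontal edge contributes the term $\sum_j l_jr_j$ to
the Grassmann action, where $r$ belongs to the vertex on its left and $l$ to
the vertex on its right. With $\int l_jr_j=1$, this gives
\begin{equation}\label{eq:edge}
\int e^{\sum_j l_jr_j}\;\tilde l^{\,S}r^{S'}=\delta_{SS'}.
\end{equation}
Each vertical edge likewise contributes $\sum_j d_ju_j$.

On the torus, choose a seam crossing one horizontal edge in each row and a seam
crossing one vertical edge in each column. Let $a$ and $b$ be the parities of
the total size of the letters on these two seams. Let $Z^{ab}$ be the part of
$Z_{LM}(T_W)$ with given $a,b$. For $\zeta,\xi=\pm1$ define
\begin{equation}\label{eq:F}
F_{\zeta\xi}=Z^{00}-\zeta Z^{10}-\xi Z^{01}-\zeta\xi Z^{11}.
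\end{equation}
Then
\begin{equation}\label{eq:sectors}
Z^{00}+Z^{10}=\tfrac12(F_{--}+F_{-+}),\qquad
Z^{01}+Z^{11}=\tfrac12(F_{+-}-F_{++}).
\end{equation}

\begin{lemma}\label{lem:glue}
(i) A rectangular array of Wick vertices, summed over its inner edges, is a
Wick vertex. Its action is the sum of the actions of the vertices and of the
inner edges, with the variables on the inner edges regarded as internal.

(ii) For every $W$,
\begin{equation}\label{eq:prod}
F_{\zeta\xi}^2=\prod_{z^L=\zeta}\ \prod_{w^M=\xi}P(z,w).
\end{equation}
\end{lemma}

\begin{proof}
Abbreviate a monomial of Eq.~(\ref{eq:wick}) by $V=ur\tilde d\tilde l$, and let
$V'$ be a monomial at a second vertex. Both have even degree, so they commute
with all variables. Therefore
\[
V'V=uu'\,r'\,\tilde d'\,(\tilde l'r)\,\tilde d\,\tilde l
=u'\,r'\,(\tilde d'u)\,r\,\tilde d\,\tilde l\tilde l'.
\]
Use the first expression if the second vertex is to the right of the first, and
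the second expression if it is above. By Eq.~(\ref{eq:edge}), integration
identifies the two letters in parentheses and produces no sign. The remaining
monomial again has the form required in Eq.~(\ref{eq:wick}). Induction proves
(i).

For (ii), merge the $L\times M$ rectangle into one vertex and close the torus,
multiplying the edge terms on the two seams by $\zeta$ and $\xi$. Up to an
overall sign, this inserts the weight $\zeta^a\xi^b$. For the monomials that
contribute,
\[
ur\tilde d\tilde l=(-1)^{ab+a+b}(\tilde du)(\tilde lr).
\]
The full Gaussian integral is thus $\pm F_{\zeta\xi}$. Its square is the
determinant of the matrix of the action. The discrete Fourier transform splits
that matrix into the blocks $K(z,w)$ with $z^L=\zeta$ and $w^M=\xi$.
\end{proof}

\begin{lemma}\label{lem:open}
The admissible matrices form an open subset of the real skew-symmetric
matrices. If $W$ is admissible, so is the matrix of each block of $T_W$ given
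by Lemma~\ref{lem:glue}(i).
\end{lemma}

\begin{proof}
Suppose a horizontal step takes $f$ to $f'$, and let $\Delta$ be any real
perturbation of $f'$. Then $f+X\Delta Y$ satisfies the same hypothesis of
Definition~\ref{def:red} as $f$, and the step takes it to $f'+\Delta$. Vertical
steps behave in the same way. So a perturbation of $T_W$ lifts linearly through
the whole reduction. Since $T_W$ is continuous in $W$, the lift of a small
change of $W$ is still soft.

If a horizontal step takes $f$ to $f'$, then the step with matrices
$X^{\otimes b},Y^{\otimes b}$ takes the $a\times b$ block of $f$ to that of
$f'$. The same holds for vertical steps, with $a$ in place of $b$. This proves
the second statement.
\end{proof}

\begin{proposition}\label{prop:finite}
If $W$ is admissible, then $P$ has finitely many zeros on $\TT$.
\end{proposition}

\begin{proof}
The zero set is semialgebraic. If it is infinite, one of its two coordinate
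projections is an infinite semialgebraic subset of the circle, and so contains
an arc. Equations (\ref{eq:F}) and (\ref{eq:prod}) are symmetric in the two
directions, so we may assume that this is the projection to $z$. Fix $L$ such
that the arc contains at least three solutions of $z^L=1$ and at least three
solutions of $z^L=-1$.

Let a soft model $f$ reduce to $T_W$. Its row transfer matrix of circumference
$L$ has strictly positive entries. By the Perron--Frobenius theorem, this
matrix has an algebraically simple eigenvalue $\lambda>0$ that exceeds all
other eigenvalues in modulus. The powers of the transfer matrix of $T_W$ have
the same traces, so it has the same nonzero eigenvalues, with multiplicities.

The transfer matrix of $T_W$ preserves the parity $b$. It is therefore a direct
sum of two matrices, and Eq.~(\ref{eq:sectors}) gives the traces of their
$M$-th powers. One of the two has $\lambda$ as an eigenvalue. Hence, for one
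value of $\zeta$,
\begin{equation}\label{eq:PF}
\tfrac12\bigl(F_{\zeta,-}-\zeta F_{\zeta,+}\bigr)=\lambda^M(1+o(1)),
\qquad M\to\infty.
\end{equation}

For $z^L=\zeta$, the Laurent polynomial $P(z,\cdot)$ is not identically zero,
since otherwise both terms on the left would vanish. List the nonzero roots of
these $L$ polynomials with multiplicity, and invert those that lie outside the
unit disk. Call the resulting numbers $\mu_j$. For any $w_0$ we have
$\prod_{w^M=\xi}|w-w_0|=|w_0^M-\xi|$. So Eq.~(\ref{eq:prod}) becomes
\[
|F_{\zeta\xi}|=C^M\prod_j|1-\xi\mu_j^M|^{1/2},
\]
where $C>0$ depends on neither $M$ nor $\xi$.

Let $h$ be the number of $\mu_j$ on the unit circle. By the choice of $L$,
$h\ge3$. By simultaneous Diophantine approximation, there is a sequence
$M\to\infty$ along which $\mu_j^M\to1$ for all $h$ of them. Along this
sequence,
\[
|F_{\zeta,+}|=o(C^M),\qquad |F_{\zeta,-}|=(2^{h/2}+o(1))\,C^M .
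\]
Equation (\ref{eq:PF}) now gives $(\lambda/C)^M\to2^{h/2-1}\in(1,\infty)$. But
powers of a positive number can tend only to $0$, $1$ or $\infty$.
\end{proof}

We record two consequences. Put $A=E_1+E_1^T$ and $B=E_2+E_2^T$. The real and
imaginary parts of $K$ are given by
\begin{equation}\label{eq:split}
K(e^{i\alpha},e^{i\beta})=S(\alpha,\beta)+i(A\sin\alpha+B\sin\beta),
\end{equation}
where $S(\alpha,\beta)$ is real and skew-symmetric. Write $n_+(k)$ and $n_-(k)$
for the numbers of positive and negative eigenvalues of the Hermitian matrix
$H(k)=-iK(k)$, $k\in\TT$.

\begin{corollary}\label{cor:two}
Let $W$ be admissible and $k\in\TT$.
\begin{enumerate}
\item[(i)] We have $n_\pm(k)\le n/2$ and $P(k)\ge0$.
\item[(ii)] If $0\ne v\in\ker K(k)$ and $(s,t)\in\mathbb R^2\setminus\{0\}$,
then $(sA+tB)v\ne0$.
\end{enumerate}
\end{corollary}

\begin{proof}
The set where $P\ne0$ is connected and dense in $\TT$, so $n_\pm$ are constant
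on it. Since $H(\bar k)=-\overline{H(k)}$, both equal $n/2$ there. It follows
that $P=i^n\det H>0$ on this set. Continuity of the eigenvalues gives (i).

The images of $A$ and $B$ are supported on disjoint sets of coordinates. So
$(sA+tB)v=0$ with $s\ne0$ implies $Av=0$. Then $v$ vanishes at all the indices
$r_j,l_j$, and $K(z,w)v$ does not depend on $z$. This gives a circle of zeros
of $P$, contrary to Proposition~\ref{prop:finite}. The case $t\ne0$ is the
same.
\end{proof}

\section{Construction of the Deformations}
\label{sec:deform}

We now use the freedom, given by Lemma~\ref{lem:open}, to add any small real
skew-symmetric matrix to $W$. The first step excludes zeros away from the real
points. The second step shows that any real zero other than a single cone can
be deformed into a zero of the kind already excluded.

\subsection{All Zeros Are Real}

\begin{lemma}\label{lem:real}
If $W$ is admissible, then every zero of $P$ on $\TT$ is real.
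\end{lemma}

\begin{proof}
Suppose that $k=(e^{i\alpha},e^{i\beta})$ is not real and $N=\ker K(k)\ne0$. If
$N\cap\overline N\ne0$, then $N$ contains a nonzero real vector $a$. The
imaginary part of $K(k)a=0$ reads $(A\sin\alpha+B\sin\beta)a=0$, which
contradicts Corollary~\ref{cor:two}(ii). Thus $N\cap\overline N=0$.

Choose a complex matrix $R$ that is injective on $N$ and vanishes on
$\overline N$. The matrix $R^*R-\overline{R^*R}$ is Hermitian and purely
imaginary. It therefore equals $-iV$ for a real skew-symmetric $V$. For nonzero
$v\in N$,
\[
v^*(-iV)v=\|Rv\|^2-\|R\bar v\|^2=\|Rv\|^2>0 .
\]
For small $\varepsilon>0$, both matrices $W\pm\varepsilon V$ are admissible. By
first-order perturbation theory, $H(k)-i\varepsilon V$ has $n_+(k)+\dim N$
positive eigenvalues, and $H(k)+i\varepsilon V$ has $n_-(k)+\dim N$ negative
eigenvalues. By Corollary~\ref{cor:two}(i), each of these numbers is at most
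$n/2$. Their sum is $n+\dim N$, a contradiction.
\end{proof}

\subsection{A Real Zero Is a Single Cone}

\begin{lemma}\label{lem:cone}
Let $W$ be admissible and let $k_0$ be a real zero of $P$. Then
$\dim\ker K(k_0)=2$, and $k_0$ is a node.
\end{lemma}

\begin{proof}
The matrix $K_0=K(k_0)$ is real and skew-symmetric. Its real kernel $N$ has
positive even dimension. Fix $(s,t)\ne(0,0)$ and put $Q=sA+tB$. We claim that
the quadratic form $Q$ is not semidefinite on any two-dimensional subspace
$\Pi\subset N$. Suppose that it is. After changing the sign of $(s,t)$ if
necessary, $Q\ge0$ on $\Pi$.

\emph{Step 1: making the form definite.} By Corollary~\ref{cor:two}(ii), the
matrix $Q$ is injective on $\Pi$. For $a\in\Pi$ and $a'=a+\varepsilon Qa$,
\[
a'^TQa'=a^TQa+2\varepsilon\|Qa\|^2+\varepsilon^2a^TQ^3a .
\]
So $Q$ is positive definite on $\Pi_\varepsilon=(1+\varepsilon Q)\Pi$ for all
small $\varepsilon>0$. Choose orthogonal matrices $O_\varepsilon\to1$ with
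$O_\varepsilon\Pi=\Pi_\varepsilon$, and replace $W$ by
$W+O_\varepsilon K_0O_\varepsilon^T-K_0$. For small $\varepsilon$ this matrix
is admissible, and its kernel at $k_0$ contains $\Pi_\varepsilon$. In proving
the claim we may therefore assume that $Q$ is positive definite on $\Pi$.

\emph{Step 2: moving the zero.} Take a basis $a,b$ of $\Pi$ with
$a^TQa=b^TQb=1$ and $a^TQb=0$. There is a real skew-symmetric matrix $J$ with
\[
Ja=Qb,\qquad Jb=-Qa .
\]
Indeed, such data extend to a skew-symmetric matrix provided that
$a^TJa=b^TJb=0$ and $b^TJa=-a^TJb$. These conditions hold by the choice of
basis. The vector $v=a+ib$ then satisfies $(J+iQ)v=0$.

For small $\delta>0$, let $k=(e^{i\alpha},e^{i\beta})$ be the point near $k_0$
with $(\sin\alpha,\sin\beta)=\delta(s,t)$. It is not real. Put
\[
W_\delta=W+K_0-S(\alpha,\beta)+\delta J .
\]
As $\delta\to0$ we have $W_\delta\to W$, so $W_\delta$ is admissible for small
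$\delta$. By Eq.~(\ref{eq:split}), its matrix $K$ at the point $k$ is
$K_0+\delta(J+iQ)$, which annihilates $v$. This contradicts
Lemma~\ref{lem:real} and proves the claim.

\emph{Step 3: the shape of the zero.} A real quadratic form in three or more
variables is semidefinite on some plane, as one sees by diagonalizing it. Hence
$\dim N=2$. The claim also gives
\[
\det\bigl((sA+tB)|_N\bigr)<0\qquad\text{for all }(s,t)\ne(0,0),
\]
where the restricted form is written in an orthonormal basis. Let
$k_0=(z_0,w_0)$. Taking the Schur complement of the block on $N^\perp$, we
obtain
\[
P(z_0e^{is},w_0e^{it})
=-\det(K_0|_{N^\perp})\,\det\bigl((z_0sA+w_0tB)|_N\bigr)+O(|s|^3+|t|^3).
\]
An invertible real skew-symmetric matrix has positive determinant. So the
quadratic term is positive definite.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In view of Corollary~\ref{cor:two} and Lemmas~\ref{lem:real}
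and~\ref{lem:cone}, it remains to exclude two distinct real zeros. Let $K'$ be
the matrix (\ref{eq:K}) of the $2\times2$ block. By Lemma~\ref{lem:glue}(i),
$K'(1,1)$ is the matrix of the action on the $2\times2$ torus. It is therefore
unitarily equivalent to the direct sum of the four matrices $K(\pm1,\pm1)$. The
block is admissible by Lemma~\ref{lem:open}, so Lemma~\ref{lem:cone} gives
\[
\sum_{z,w=\pm1}\dim\ker K(z,w)=\dim\ker K'(1,1)\le2 .\qedhere
\]
\end{proof}

\section{Gauge Transformations and Examples}
\label{sec:gauge}

Section~\ref{sec:binary} connects our setting with the binary models of
\cite{CC}. The remaining subsections show that the bound is attained, that it
fails when zero weights are allowed, and that it separates gauge transforms of
Wick models from other models solvable by determinants.

\subsection{Binary Models on Periodic Planar Graphs}
\label{sec:binary}

Consider a binary edge model on a doubly periodic plane graph, with finitely
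many vertices and polygonal edges per period. A gauge in the sense of \cite{CC}
applies an invertible complex $2\times2$ matrix $G_e$ at one end of each edge
$e$, and $(G_e^T)^{-1}$ at the other end. It is a \emph{Wick gauge} if every
factor function becomes a multiple of a Wick vertex, possibly with complex pair
weights.

Call a gauge \emph{self-conjugate} if each $J_e=\overline{G_e}G_e^{-1}$ is
diagonal or antidiagonal. Real gauges are self-conjugate. For a model with real
weights, the conjugate of a Wick gauge is again a Wick gauge. So a periodic
Wick gauge is self-conjugate whenever it is unique up to rescaling and
exchanging the two new letters on each edge.

\begin{proposition}\label{prop:binary}
Suppose that a periodic binary model has strictly positive factor functions and
a periodic self-conjugate Wick gauge. Then, after doubling both periods, its
torus partition functions are those of a soft model that reduces to $T_W$ for a
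real $W$. Hence Theorem~\ref{thm:main} and Corollary~\ref{cor:main} apply.
\end{proposition}

\begin{proof}
We use the following standard facts about matchgates \cite{Bra,CG}. Wick
vertices and diagonal $2\times2$ matrices are even matchgates. So is
$\alpha+\beta\,\sigma\otimes\sigma$ on two adjacent edges, where $\sigma$ flips
a bit. A planar contraction of even matchgates in a disk is an even matchgate.
Finally, let $T$ be a matchgate with $T(\pi_0)\ne0$. Flipping the bits of
$\pi_0$ in a set $S$ gives the value $T(\pi_0)\Pf\Omega_S$, where the entries
of the skew-symmetric matrix $\Omega$ are ratios of values of $T$.

The last fact shows that a nonzero real even matchgate equals $T_W$ for a real
$W$. Indeed, flipping the $j$-th bit amounts to a Berezin integral with kernel
$e^{\psi\varphi_j}$, followed by a change of sign of the preceding variables.
An even number of flips is needed. The constant $T(\pi_0)$ is supplied by one
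more pair of internal variables.

Cut the plane into cells along a periodic grid in general position. If a piece
of an edge runs through a cell without meeting a vertex, insert on it a vertex
of degree two with the matrix $D=1+\varepsilon\sigma$. Compensate by applying
$D^{-1}$ at an end of the original edge. For small $\varepsilon>0$ all factor
functions are strictly positive. Transporting the gauge through the real
matrices $D$ turns the new vertices into identities and keeps the gauge
self-conjugate. Every edge entering a cell now ends at a vertex of that cell.
So summation over the inner edges gives a soft model, which the gauge on the
boundary edges carries to an even matchgate.

We have $\overline{J_e}J_e=1$. Multiplying $G_e$ on the left by a diagonal
matrix, we can thus arrange that $J_e\in\{1,\sigma\}$. Pass to the $2\times2$
block, and put $G=\bigotimes_eG_e$ and $J=\bigotimes_eJ_e$ along its right
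side. Now $J$ contains an even number of flips. It is therefore a product of
operators $\sigma_j\sigma_{j+1}$ on adjacent edges. Let $\Gamma$ be the product
of the corresponding commuting matchgates
\[
\tfrac{1+i}{2}+\tfrac{1-i}{2}\,\sigma_j\sigma_{j+1}.
\]
Then $\Gamma^2=J$ and $\overline\Gamma=\Gamma^{-1}$, so
$\overline{\Gamma G}=\Gamma^{-1}JG=\Gamma G$. Replace $G$ by the real matrix
$\Gamma G$, and do the same in the vertical direction. Both $\Gamma$ and
$\Gamma^{-1}$ are products of even matchgates. The new gauge therefore carries
the soft block to a real even matchgate.
\end{proof}

\subsection{Example: The Ising Model and Its Neighborhood}
\label{sec:ising}

Let $Q$ be the positive definite square root of the matrix $(e^{Jss'})$, where
$s,s'=\pm1$ and $J>0$. Its entries are positive, so
\[
f_I(s_u,s_r,s_d,s_l)=\sum_{s=\pm1}Q_{ss_u}Q_{ss_r}Q_{ss_d}Q_{ss_l}
\]
is a soft form of the Ising model. The \emph{Hadamard gauge} is the orthogonal
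matrix with entries $s^{\pi}/\sqrt2$, where $s=\pm1$ and $\pi\in\{0,1\}$. It
carries $f_I$ to a multiple of the Wick vertex with all six pair weights equal
to $x=\tanh J$. For that vertex, Eq.~(\ref{eq:K}) gives
\begin{equation}\label{eq:onsager}
P(e^{i\alpha},e^{i\beta})=(1+x^2)^2-2x(1-x^2)(\cos\alpha+\cos\beta).
\end{equation}
At $x_c=\sqrt2-1$ this equals $4x_c^2(2-\cos\alpha-\cos\beta)$. So the bound
$\NN=1$ is attained, with $\tau_0=i$.

Now add any number of fermions to each edge, with zero pair weights, and use
the Hadamard gauge on the new bits as well. The resulting model is still soft.
By Lemma~\ref{lem:open}, all sufficiently small changes of the pair weights, of
either sign, remain admissible. Thus Theorem~\ref{thm:main} applies to families
of full dimension for every number of fermions per edge.

\subsection{Example: Four Massless Fermions with Binary Edges}

Superposing fermionic layers creates a minus sign wherever two fermions cross.
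The construction removes this sign in two ways. Between two Ising layers at
$x=x_c$, the crossing is just weak enough to be nonnegative in the spin basis.
Between a spin and an occupation number, the sign becomes a spin flip. The
first device is related to the representation of the double Ising model by
noncrossing primal and dual contours \cite{BdT}.

\begin{proof}[Proof of Theorem~\ref{thm:example}]
Label the columns and the rows of the square lattice periodically by $1,2,3$.
Give each edge the label of the line on which it lies. At a vertex in a column
labelled $i$ and a row labelled $j$, place the binary Wick vertex with action
\[
\begin{array}{ll}
ur+ud+ul+rd+rl+dl, & i=j\in\{1,2\},\\[2pt]
ud+rl+\sqrt2\,(ul+rd), & i=j=3,\\[2pt]
x_c\,(ud+rl), & \{i,j\}=\{1,2\},\\[2pt]
ud+rl, & \text{otherwise}.
\end{array}
\]
Apply the Hadamard gauge on the edges labelled $1$ or $2$, which then carry
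spins $s=\pm1$. The edges labelled $3$ keep their bits $\pi$.

\emph{The weights are nonnegative.} A vertex of the first type has Wick weight
$1$ on all even patterns. In the spin basis its weight is $2$ if the four spins
agree, and $0$ otherwise. The second type is the free-fermion six-vertex model,
with nonzero weights $1,1,1,1,\sqrt2,\sqrt2$. For the other two types, note
that
\[
e^{x(ud+rl)}=1+x\,ud+x\,rl-x^2\,urdl .
\]
The third type therefore has weight
\[
\tfrac14\bigl(1+x_cs_us_d+x_cs_rs_l-x_c^2s_us_ds_rs_l\bigr).
\]
Since $1-x_c^2=2x_c$, its values are $x_c$, $(1+x_c^2)/4$ and $0$. The fourth
type, with the spins on the vertical line, has weight
\[
\tfrac12\,\delta_{\pi_r\pi_l}\bigl(1+(-1)^{\pi_r}s_us_d\bigr)\in\{0,1\}.
\]
The case of spins on the horizontal line is symmetric.

\emph{There are four massless fermions.} Let $W$ be the matrix of the
$3\times3$ cell given by Lemma~\ref{lem:glue}(i). No term of the action couples
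variables with different labels. So $K$ is a direct sum of three matrices, one
for each label.

In each summand we eliminate the variables at the vertices with $i\ne j$.
Integrating $\exp(l_1r_0+xr_1l_1+l_2r_1)$ over the variables $l_1,r_1$ of an
intermediate vertex gives $\pm x\exp(l_2r_0/x)$, and similarly in the vertical
direction. This is a Schur complement with respect to an invertible constant
block. It preserves the dimension of the kernel and changes the determinant by
a positive constant.

After the variables are rescaled by $\sqrt{x_c}$, labels $1$ and $2$ each give
the matrix of the critical Ising vertex of Section~\ref{sec:ising}. Each has a
two-dimensional kernel at $(1,1)$ and is invertible elsewhere. Label $3$ gives
\[
\begin{pmatrix}0&D\\-D^*&0\end{pmatrix},\qquad
D=\begin{pmatrix}1-w^{-1}&\sqrt2\\ \sqrt2&1-z^{-1}\end{pmatrix},\qquad
\det D=\frac{1-z-w-zw}{zw}.
\]
On $\TT$ this determinant vanishes exactly at $(i,-i)$ and $(-i,i)$. At both
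points $D$ has rank one. Hence $\NN(W)=\frac12(2+2+2+2)=4$, and
\[
P(z,w)=\mathrm{const}\cdot(2-\operatorname{Re}z-\operatorname{Re}w)^2\,
|1-z-w-zw|^2 .
\]

At $(i,-i)$ the two angular derivatives of $1-z-w-zw$ are $1-i$ and $-1-i$.
They are perpendicular and have equal length, and the same holds at the
conjugate point. So each of the four nodes of the three factors of $P$ has a
Hessian proportional to the identity. These nodes satisfy $z^L=w^M=1$ when $L$
and $M$ are multiples of four. Lemma~\ref{lem:torus} gives the limit
$\Phi_4(i\rho)$.
\end{proof}

\subsection{Example: Two Independent Ising Layers}

Let $f_I$ be the critical Ising model of Section~\ref{sec:ising}. The product
$f_I\otimes f_I$ is a soft model with four letters. On a planar domain with
free boundary its partition function is the square of a Pfaffian, that is, a
determinant.

\begin{corollary}\label{cor:layers}
No block of $f_I\otimes f_I$ reduces to a Wick model in the sense of
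Definition~\ref{def:red}.
\end{corollary}

\begin{proof}
The normalized torus partition function of the $a\times b$ block tends to
$\Phi_1(i\rho b/a)^2$. This is not constant in $\rho$. If the block reduced to
a Wick model, Corollary~\ref{cor:main} would therefore give
\[
\Phi_1(i\rho b/a)^2=\Phi_1(\rho\tau_0)\qquad\text{for all }\rho>0 .
\]
We have $\Phi_1(-1/\tau)=\Phi_1(\tau)$, and
$\log\Phi_1(\tau)=\frac{\pi}{12}\Imm\tau+O(1)$ as $\Imm\tau\to\infty$. Letting
$\rho\to\infty$ and $\rho\to0$ yields $\Imm\tau_0=2b/a$ and
$\Imm(-1/\tau_0)=2a/b$. The product of these two numbers is $4$. But it also
equals $(\Imm\tau_0)^2/|\tau_0|^2\le1$.
\end{proof}

\section{Discussion and Open Problems}
\label{sec:disc}

For soft periodic models with real Wick gauges, more fermions per edge and
longer periods add parameters, but they never add a second massless fermion. A
nonnegative periodic model with such a gauge and with any other pattern of
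zeros must have vanishing weights, and so must each of its blocks. Once
vanishing weights are allowed, binary edges already suffice for central charge
$2$.

The following questions remain.
\begin{itemize}
\item Does Theorem~\ref{thm:main} hold for arbitrary complex gauges? The proof
of Proposition~\ref{prop:finite} does not need the gauge to be real, but the
proof of Lemma~\ref{lem:open} does.
\item How many massless fermions can a nonnegative gauge transform of a Wick
model have, if all of them have conical dispersion? We have shown that four are
possible. We do not know whether five are.
\item Is there an analogue of the bound for disordered weights? The openness
argument remains available, but the polynomial $P$ needs a replacement.
\end{itemize}

\appendix

\section{From Nodes to Thermodynamics}
\label{sec:app}

We use the following special case of Theorem~1 of Kenyon, Sun and Wilson
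\cite{KSW}. Let $g\ge0$ be real-analytic on $\TT$, and suppose that its only
zeros are finitely many nodes $(z_j,w_j)$. The Hessian at each node determines
a point $\tau_j$ of the upper half-plane, and $\tau_j=i$ if the Hessian is
proportional to the identity. Let $L,M\to\infty$ with
$M/L\to\rho\in(0,\infty)$ and $z_j^L=w_j^M=1$ for all $j$. Then, for signs
$(\zeta,\xi)\ne(1,1)$,
\begin{equation}\label{eq:KSW}
e^{-LM\langle\log g\rangle/2}\prod_{z^L=\zeta}\ \prod_{w^M=\xi}g(z,w)^{1/2}
\longrightarrow
\prod_j\left|\frac{\vartheta_\nu(\rho\tau_j)}{\eta(\rho\tau_j)}\right| .
\end{equation}
Here $\langle\cdot\rangle$ is the average over $\TT$, and the three sign pairs
correspond bijectively to $\nu=2,3,4$. If $g$ has no zeros, the limit is $1$
for all four sign pairs.

\begin{lemma}\label{lem:torus}
Suppose that $P$ is a product of such functions $g$. Let $L,M$ be even and tend
to infinity as above. If $P$ has no zeros, then $e^{-LM\FF}Z_{LM}(T_W)$ tends
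to $1$ or $2$. If the factors have $N\ge1$ nodes in total, all with the same
parameter $\tau_0$, then it tends to $\Phi_N(\rho\tau_0)$.
\end{lemma}

\begin{proof}
We must determine the signs left open by Eq.~(\ref{eq:prod}). Let $F^0_{zw}$
denote the quantity (\ref{eq:F}) for the $1\times1$ torus. Split the solutions
of $z^L=\zeta$, $w^M=\xi$ into real points and conjugate pairs. We claim that
\[
F_{\zeta\xi}=\prod_{\text{real points}}F^0_{zw}\ \prod_{\text{pairs}}P(z,w).
\]
Both sides are polynomials in $W$, and their squares agree by
Eq.~(\ref{eq:prod}). So they agree up to a sign that does not depend on $W$.
For the action $\sum_j\psi_{2j-1}\psi_{2j}$ both sides equal $1$, which proves
the claim.

For even $L$ and $M$, real points occur only when $(\zeta,\xi)=(1,1)$. Thus
$F_{--}$, $F_{-+}$ and $F_{+-}$ are the nonnegative square roots of
Eq.~(\ref{eq:prod}). By Eq.~(\ref{eq:sectors}),
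\[
Z_{LM}(T_W)=\tfrac12\,(F_{--}+F_{-+}+F_{+-}-F_{++}).
\]
If there are nodes, then $F_{++}=0$, and we apply Eq.~(\ref{eq:KSW}) to each
factor of $P$. If there are none, then $e^{-LM\FF}F_{++}$ tends to the sign of
$\prod_{z,w=\pm1}F^0_{zw}$, and the limit is $(3\mp1)/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Part (i) follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:torus}.

In part (ii), $W(t)$ is admissible for small $t$. If $P$ has no zero at $t=0$,
then $\log P$ is jointly analytic, and so is its integral. Otherwise let $k_0$
be the node. The symmetry $P(\bar z,\bar w)=P(z,w)$ makes $k_0$ a critical
point for every $t$, with critical value $p(t)^2$. By the analytic Morse lemma
with parameters, there are local coordinates $y\in\mathbb R^2$, analytic in
$t$, in which $P=p(t)^2+|y|^2$.

The complement of a small disk $|y|^2\le R$ contributes an analytic function of
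$t$ to $\FF$. After angular integration, the disk contributes
\[
\int_0^R\kappa(s,t)\log(p^2+s)\,ds,
\]
where $\kappa$ is positive and analytic, also near $s=0$. Put
$I(s,t)=\int_{-p^2}^s\kappa(s',t)\,ds'$. The quotient $I(s,t)/(p^2+s)$ is
analytic and positive. Integration by parts shows that the contribution of the
disk is an analytic function minus $I(0,t)\log p^2$. Finally,
$I(0,t)=b(t)\,p(t)^2$ with $b$ analytic and positive.
\end{proof}

\end{document}
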